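# Epi-convergent finite element discretization under convex gradient constraints: rigidity and sharp perturbation rates

Claude

*Autonomous unpublished manuscript*

**Abstract** In one independent variable, the piecewise linear discretization of a Bolza problem with a fixed convex velocity constraint is epi-convergent under arbitrary closed state and endpoint constraints. We ask when this remains true for scalar functions on a convex polytope in $\mathbb R^d$, $d\ge2$, with gradients in a convex body $K$, discretized by linear finite elements on shape-regular meshes. If the constraints are imposed exactly at the vertices, a suitable domain and meshes exist if and only if $K$ is an intersection of $d+1$ slabs with normals in general position. For every $K$, Mosco epi-convergence holds if the state and boundary constraints are relaxed by a vanishing tolerance of larger order than $h^{1/2}$, where $h$ is the mesh size. This threshold drops to $h^{q/(2q-2)}$ if $K$ is uniformly convex of power type $q>2$, and to $h\log(1/h)$ if $q=2$. On the standard meshes of a cube, each order is optimal for its class of bodies.

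**Keywords** Generalized problem of Bolza · Gradient constraints · Obstacle problems · Finite elements · Epi-convergence

## 1 Introduction and problem formulation

This paper studies a multidimensional Bolza problem with separate constraints on the state and on its gradient. Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be a compact convex polytope with nonempty interior. Let $K\subset\mathbb R^d$ be a *convex body*, that is, a compact convex set with nonempty interior. After subtracting a linear function from the state, we may assume that $r\mathbb B\subset K\subset R\mathbb B$, where $r>0$ and $\mathbb B$ is the Euclidean unit ball. Denote by $\sigma$ the support function of $K$. The Lipschitz functions on $\Omega$ with $\nabla u\in K$ a.e. form the set

$$\mathcal L:=\{u\colon\Omega\to\mathbb R\mid u(y)-u(x)\le\sigma(y-x)\ \text{ for all }x,y\in\Omega\}.$$

Consider the problem

$$\begin{aligned}&\text{minimize }\ J[u]:=\int_\Omega f(u(x),\nabla u(x),x)\,dx\\ &\text{subject to }\ u\in\mathcal L,\quad u(x)\in C(x)\text{ on }\Omega,\quad u(x)\in\Gamma(x)\text{ on }\partial\Omega.\end{aligned}\tag{1.1}$$

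Here $f\colon\mathbb R\times K\times\Omega\to\mathbb R$ is continuous and convex in its second argument, while $C\colon\Omega\rightrightarrows\mathbb R$ and $\Gamma\colon\partial\Omega\rightrightarrows\mathbb R$ have closed graphs. These mappings describe, in particular, *obstacles* and *Dirichlet data*. We put $J:=\infty$ on the rest of $W^{1,2}(\Omega)$.

Fix $\kappa\ge1$, and call a $d$-simplex $S$ *$\kappa$-regular* if it contains a ball of diameter $(\operatorname{diam}S)/\kappa$. Every affine function $\ell$ then satisfies

$$|\nabla\ell|\le\kappa\,\frac{\max_S\ell-\min_S\ell}{\operatorname{diam}S}.\tag{1.2}$$

By *meshes* we always mean face-to-face triangulations $\mathcal T^k$ of $\Omega$ into $\kappa$-regular simplices, with $\kappa$ independent of $k$ and with largest diameter $h_k\to0$. Let $X^k$ be the space of continuous piecewise affine functions on $\mathcal T^k$. We write $I_S$ and $I^k$ for interpolation at the vertices of $S$ and of $\mathcal T^k$, and $s^k(x)$ for the barycenter of the simplex containing $x$.

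Given *tolerances* $\eta_k\ge0$ with $\eta_k\to0$, define

$$J^k[u]:=\int_\Omega f\big(u(s^k(x)),\nabla u(x),s^k(x)\big)\,dx$$

for those $u\in X^k\cap\mathcal L$ that satisfy

$$\begin{aligned}\operatorname{dist}(u(z),C(z))&\le\eta_k\quad\text{at all vertices }z,\\ \operatorname{dist}(u(z),\Gamma(z))&\le\eta_k\quad\text{at all boundary vertices }z,\end{aligned}\tag{1.3}$$

and put $J^k[u]:=\infty$ otherwise. The gradient constraint is never relaxed. We call the scheme $(\mathcal T^k,\eta_k)$ *consistent* for $K$ if $J^k$ Mosco epi-converges to $J$ for all data $f,C,\Gamma$ as above. This means that, for each $u\in W^{1,2}(\Omega)$,

$$\liminf_{k\to\infty}J^k[u^k]\ge J[u]\quad\text{whenever }u^k\to u\text{ weakly in }W^{1,2},\tag{1.4}$$

$$\limsup_{k\to\infty}J^k[u^k]\le J[u]\quad\text{for some }u^k\to u\text{ strongly in }W^{1,2}.\tag{1.5}$$

For $d=1$, Mordukhovich and Pennanen [11, Theorems 2.2 and 3.3] proved such convergence with no tolerances. Their Remark 3.4 asserts that the argument carries over to finite elements in higher dimensions. Their Remark 3.2 asks, in the setting of differential inclusions, for estimates of the constraint perturbations that ensure convergence. The one-dimensional proof uses the fact that the slope of an interpolant is an average of slopes, and this fails for $d\ge2$. Our goal is to find out *for which $K$ the conclusion survives, and how large the tolerances must be when it does not*.

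To describe the answer, put

$$\rho(p):=\operatorname{dist}(p,\partial K)=\min_{|\nu|=1}\big(\sigma(\nu)-p\cdot\nu\big),\qquad p\in K.$$

This function is concave and 1-Lipschitz. For $2\le q<\infty$, call $K$ *$q$-convex* if, for some $c_0>0$,

$$\rho\big((p+p')/2\big)\ge c_0|p-p'|^q\quad\text{for all }p,p'\in K.\tag{1.6}$$

Every convex body is regarded as $\infty$-convex. Euclidean balls are 2-convex, and $\ell^q$ balls are $q$-convex by Clarkson's inequality. For $0<h\le1/2$, set

$$\omega_2(h):=h\log(1/h),\qquad\omega_q(h):=h^{q/(2q-2)}\quad(2<q<\infty),\qquad\omega_\infty(h):=h^{1/2}.$$

Recall also the *Kuhn triangulation* [4,7] of $\mathbb R^d$, which consists of the simplices

$$\operatorname{conv}\{z,\ z+e_{\pi(1)},\ \dots,\ z+e_{\pi(1)}+\dots+e_{\pi(d)}\},$$

where $z\in\mathbb Z^d$ and $\pi$ is a permutation. Scaling it by $1/k$ gives the *standard meshes* of $[-1,1]^d$ and $[0,1]^d$.

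We prove the following.

- A domain and meshes that are consistent with $\eta_k=0$ exist exactly when $K$ is an intersection of $d+1$ slabs, any $d$ of whose normals are independent (Theorem 3.3).
- If $K$ is $q$-convex, every scheme with $\eta_k/\omega_q(h_k)\to\infty$ is consistent (Theorem 4.4).
- On the standard meshes of $[-1,1]^d$, tolerances of order at least $\omega_2(h_k)$ are needed unless zero tolerances suffice. For each $q\in[2,\infty]$, some $q$-convex body needs the order $\omega_q(h_k)$ (Theorem 5.1).

Mosco convergence of finite element approximations of gradient constraints is studied in [5,10]. Those results rest on the density of smooth functions in the constraint set, which can fail when obstacles or boundary data saturate the gradient bound. Error estimates for Crouzeix–Raviart elements are given in [1]; interpolation by these elements does average gradients, but it produces discontinuous functions. Linear elements for the Monge–Kantorovich problem are considered in [2], and Corollary 5.3 gives a sharp worst-case error bound for them with no regularity assumption on the potential. The upper bound of order $h^{1/2}$ also follows from the classical device of mollifying and shrinking, and this order is familiar from monotone schemes [3]. We have not found the classification, the faster rates, or the matching lower bounds in the literature.

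Section 2 treats the lower relation (1.4). Section 3 classifies the consistent schemes without perturbations. Section 4 establishes the perturbation rates, and Section 5 proves their sharpness. It also shows that Remark 3.4 of [11] does not hold as stated for extended-real-valued functions of the gradient.

## 2 Lower epi-convergence of finite element approximations

The lower relation needs no further assumptions, so consistency is a question of constrained approximation. For $u\in\mathcal L$, put

$$E^k(u):=\min_{w\in X^k\cap\mathcal L}\ \max_{z\text{ a vertex of }\mathcal T^k}|w(z)-u(z)|.$$

**Proposition 2.1** (lower epi-convergence and reduction to approximation) *Relation* (1.4) *always holds. Moreover:*

(i) *If the scheme is consistent and $u\in\mathcal L$, then $E^k(u)\le\eta_k$ for all large $k$.*

(ii) *Suppose that for every $u\in\mathcal L$ there are $u^k\in X^k\cap\mathcal L$, defined for large $k$, such that $|u^k-u|\le\eta_k$ at the vertices and $\nabla u^k\to\nabla u$ a.e. Then the scheme is consistent.*

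*Proof* To prove (1.4), we may pass to a subsequence that realizes the lower limit and assume that $J^k[u^k]<\infty$. The functions $u^k$ are $R$-Lipschitz, so they converge uniformly and $u\in\mathcal L$. Every point of $\Omega$ is within $h_k$ of a vertex, and every boundary point is within $h_k$ of a boundary vertex. By (1.3) and the closedness of the graphs, $u$ is feasible in (1.1).

Uniform continuity of $f$ on compact sets gives

$$J^k[u^k]=\int_\Omega f(u,\nabla u^k,x)\,dx+o(1).$$

The last integral is a convex continuous function of $\nabla u^k$ on the closed convex set of $K$-valued fields in $L^2$. It is therefore weakly lower semicontinuous, and (1.4) follows.

For (i), apply (1.5) with $f=0$, $C(x)=\{u(x)\}$, and $\Gamma(x)=\mathbb R$. For (ii), let $J[u]<\infty$. The given functions satisfy (1.3) and converge uniformly to $u$. Bounded convergence then yields $u^k\to u$ in $W^{1,2}$ and $J^k[u^k]\to J[u]$. □

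## 3 Upper epi-convergence without perturbations

With a simplex $S$ associate the polytope

$$K_S:=\{p\mid p\cdot(z'-z)\le\sigma(z'-z)\text{ for all vertices }z,z'\text{ of }S\}\supset K$$

and the *defect* $\Delta(S):=\max_{p\in K_S}\operatorname{dist}(p,K)$. Clearly $\nabla I_Su\in K_S$ if $S\subset\Omega$ and $u\in\mathcal L$.

Call $S$ *adapted* to $K$ if $\Delta(S)=0$. Every description of a full-dimensional polytope by finitely many inequalities contains its facet inequalities. Hence *$S$ is adapted exactly when $K$ is a polytope and each facet normal of $K$ is parallel to an edge of $S$*.

The first lemma shows that a single state constraint can detect defects on infinitely many meshes. It uses McShane's extension formulas [9].

**Lemma 3.1** (defects of consistent schemes) *If the scheme is consistent, then for all large $k$,*

$$\Delta(S)\operatorname{diam}S\le2\kappa\eta_k\quad\textit{for every }S\in\mathcal T^k.$$

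*Proof* Otherwise, for $k$ in an infinite set $N$, there are $S_k\in\mathcal T^k$ and $p_k\in K_{S_k}$ with

$$\operatorname{dist}(p_k,K)>\gamma_k:=2\kappa\eta_k/\operatorname{diam}S_k.$$

The space $\mathcal L$ is complete in the uniform metric, and the sets

$$G_m:=\bigcup_{k\in N,\ k\ge m}\{u\in\mathcal L\mid\operatorname{dist}(\nabla I_{S_k}u,K)>\gamma_k\}$$

are open. We claim that they are dense.

Take $u\in\mathcal L$, $k\in N$, and a vertex $z_k$ of $S_k$. On the vertices $z$ of $S_k$, put $g(z):=u(z_k)+p_k\cdot(z-z_k)$. Then $|g(z)-u(z)|\le2Rh_k$. The functions

$$g^+(x):=\min_z[g(z)+\sigma(x-z)],\qquad g^-(x):=\max_z[g(z)-\sigma(z-x)]$$

belong to $\mathcal L$, and they equal $g$ at the vertices because $p_k\in K_{S_k}$. They also satisfy $g^+\ge u-2Rh_k$ and $g^-\le u+2Rh_k$. Thus $\tilde u:=\max\{g^-,\min\{g^+,u\}\}$ belongs to $\mathcal L$, lies within $2Rh_k$ of $u$, and has $\nabla I_{S_k}\tilde u=p_k$. This proves the claim.

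By Baire's theorem, some $u$ belongs to every $G_m$. By Proposition 2.1(i) and (1.2), however, $\operatorname{dist}(\nabla I_{S_k}u,K)\le\gamma_k$ for all large $k\in N$. This is a contradiction. □

For an adapted simplex $S$, let $G(S)$ be the graph on its vertices formed by the edges parallel to facet normals of $K$. Distinct edges of a simplex are never parallel, so $G(S)$ has exactly one edge for each normal line. The graph is connected. Otherwise, an affine function equal to 0 on one component and to 1 on the others would have a nonzero gradient orthogonal to all facet normals, and $K$ would be unbounded.

**Lemma 3.2** (adjacent adapted simplices) *Let $S$ and $S'$ be adapted simplices lying on opposite sides of a common facet, with remaining vertices $z$ and $z'$. Then $z$ has at most two neighbors in $G(S)$. If it has two, say $w_1$ and $w_2$, then $z'=w_1+w_2-z$.*

*Proof* Let $\ell$ be the affine function that vanishes on the common facet $F$ and equals 1 at $z$. Put $\lambda:=-\ell(z')>0$.

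For each neighbor $w$ of $z$, the simplex $S'$ has an edge parallel to $w-z$. This edge is transversal to $F$, so it joins $z'$ to a vertex $w'$ of $F$. Comparing the increments of $\ell$, we get

$$w'-z'=-\lambda(w-z).$$

For two distinct neighbors it follows that $w_1'-w_2'=-\lambda(w_1-w_2)$. Parallel edges of $F$ coincide, so $\lambda=1$ and $w_1'=w_2$. This gives the formula for $z'$. A third neighbor $w_3$ would likewise satisfy $w_1'=w_3$, which is impossible. □

**Theorem 3.3** (classification of unperturbed consistent schemes) *A scheme with $\eta_k=0$ is consistent if and only if, for all large $k$, every simplex of $\mathcal T^k$ is adapted to $K$. Furthermore, the following properties of a convex body $K$ are equivalent:*

(a) *For some $\Omega$ and some meshes, the scheme with $\eta_k=0$ is consistent.*

(b) *For some $\Omega$, there is a consistent scheme with $\eta_k=o(\min_{S\in\mathcal T^k}\operatorname{diam}S)$.*

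(c) *There are vectors $\nu_0,\dots,\nu_d$, any $d$ of them linearly independent, and numbers $\alpha_i,\beta_i$ such that*

$$K=\{p\mid\alpha_i\le\nu_i\cdot p\le\beta_i,\ i=0,\dots,d\}.\tag{3.1}$$

*If* (c) *holds and every $\nu_i$ is normal to a facet of $K$, then any triangulation of $\Omega$ by adapted simplices is part of an affine image of the Kuhn triangulation.*

*Proof* Necessity in the first assertion follows from Lemma 3.1. Conversely, if all simplices are adapted, then $I^ku\in\mathcal L$ for every $u\in\mathcal L$. At a point $x$ of differentiability, $u$ differs from its affine tangent by $o(\operatorname{diam}S)$ on the simplex $S\ni x$. By (1.2) and Rademacher's theorem, $\nabla I^ku\to\nabla u$ a.e. Now apply Proposition 2.1(ii).

Obviously (a) implies (b). Assume (b), and choose $S_k\in\mathcal T^k$ containing a fixed interior point of $\Omega$. For large $k$, it has a neighbor across each facet. By Lemma 3.1, the defects of these $d+2$ simplices tend to zero. Their diameters are comparable, since each edge of a $\kappa$-regular simplex is at least $1/\kappa$ times its diameter. After translating, dilating, and passing to a subsequence, we obtain in the limit a nondegenerate simplex $S$ with a nondegenerate neighbor across each facet.

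The defect is invariant under translations and positive dilations. It is also lower semicontinuous. Indeed, if $p\in K_S$ and $0<\lambda<1$, then $\lambda p$ satisfies the defining inequalities strictly, and so it satisfies those of all nearby simplices. Hence all the limiting simplices are adapted.

By Lemma 3.2, the connected graph $G(S)$ has degrees at most two. It is therefore a path or a cycle through all $d+1$ vertices. In the case of a cycle, $K$ has $d+1$ normal lines, any $d$ of them independent, and (c) holds. In the case of a path, $K$ is a parallelepiped with normals $\nu_1,\dots,\nu_d$. We then obtain (c) by adding a redundant slab with normal $\nu_1+\dots+\nu_d$.

Assume (c). After multiplying the normals by nonzero scalars, we have $\nu_0=\nu_1+\dots+\nu_d$. Each Kuhn simplex has edges parallel to $e_1,\dots,e_d$ and to their sum. The linear map $e_i\mapsto\nu_i$ thus sends the standard meshes to adapted meshes, which proves (a).

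For the last assertion, let $S$ be any adapted simplex. The graph $G(S)$ has $d+1$ edges, so it contains a cycle. Since any $d$ of these edges are independent, the cycle passes through all vertices. Consequently, $S$ belongs to an adapted affine image of the Kuhn triangulation, obtained by taking $d$ consecutive edges of the cycle as a basis. By Lemma 3.2, each adapted simplex determines its adapted neighbors uniquely. Any two simplices in a triangulation of $\Omega$ are joined by a chain of neighbors, and the assertion follows. □

In the plane, (c) describes the polygons with at most three side directions. In every dimension it holds for simplices and parallelepipeds. It holds for the $\ell^1$ ball exactly when $d\le3$, and it never holds for the Euclidean ball.

## 4 Upper epi-convergence under perturbations

We now construct, close to a given $u\in\mathcal L$, a function whose interpolants satisfy the gradient constraint on *all* small $\kappa$-regular simplices. The first step is to express directional derivatives through averages. We write $\mathbb E$ for expectation.

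**Lemma 4.1** (directional derivatives as differences of means) *For every simplex $S$ and every $\nu\ne0$, there are random vertices $Z,Z'$ of $S$ with disjoint ranges and a number $\tau>0$ such that*

$$\mathbb EZ-\mathbb EZ'=\tau\nu,\qquad\mathbb Ev(Z)-\mathbb Ev(Z')=\tau\,\nabla I_Sv\cdot\nu$$

*for all functions $v$. If $S$ is $\kappa$-regular, then $\tau|\nu|\ge(\operatorname{diam}S)/\kappa$.*

*Proof* Let $\lambda_i$ be the barycentric coordinates associated with the vertices $z_i$, and put $a_i:=\nabla\lambda_i\cdot\nu$. Then $\sum a_i=0$ and $\sum a_iz_i=\nu$. Set $\tau:=1/\sum a_i^+$, and let $Z$ and $Z'$ take the value $z_i$ with probabilities $\tau a_i^+$ and $\tau a_i^-$, respectively. Both identities follow.

The affine function $\ell:=\sum_{a_i>0}\lambda_i$ takes values in $[0,1]$ on $S$ and satisfies $\tau\nabla\ell\cdot\nu=1$. The last assertion now follows from (1.2). □

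Fix $0<h\le1/2$ and put $\varepsilon:=2\kappa h$. A random vector $Y$ with finitely many values is called a *step* if

$$|Y|\le\varepsilon\quad\text{and}\quad\mathbb E|Y|^2\le\varepsilon|\mathbb EY|.\tag{4.1}$$

The shape of $K$ enters the construction only through the next lemma.

**Lemma 4.2** (regularization of the support function) *Let $K$ be $q$-convex, $2\le q\le\infty$, and let $D:=\operatorname{diam}\Omega$. There is a convex $R$-Lipschitz function $\phi\colon\mathbb R^d\to\mathbb R$ such that*

$$\phi\ge\sigma\ \text{ on }D\mathbb B,\qquad\phi(0)\le c\,\omega_q(h),$$

$$\mathbb E\phi(x+Y)\le\phi(x)+\sigma(\mathbb EY)\quad\textit{for all }x\textit{ and all steps }Y.\tag{4.2}$$

*The constant $c$ depends only on $K,q,\kappa,D$.*

*Proof* For $p\in K$, let $W(p)$ be the largest variance $\mathbb E|P-p|^2$ of a $K$-valued random vector $P$ with mean $p$. By weak compactness of the probability measures on $K$, the maximum is attained and $W$ is upper semicontinuous. Mixing distributions shows that

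$$W(p)+|p|^2=\max\{\mathbb E|P|^2\mid P\in K,\ \mathbb EP=p\}$$

is concave. In particular, $W$ is concave, and $0\le W\le R^2$.

Put $m(t):=c_0t^{q/2}$ if $q<\infty$, and $m:=0$ if $q=\infty$. Then

$$m(W(p))\le\rho(p).\tag{4.3}$$

Indeed, for $q<\infty$, take independent copies $P,P'$ of a maximizing vector. Jensen's inequality and (1.6) give

$$\rho(p)\ge\mathbb E\rho\big((P+P')/2\big)\ge c_0\mathbb E|P-P'|^q\ge c_0(2W(p))^{q/2}.$$

With a parameter $\theta>0$, define

$$\chi(t):=\int_t^{R^2}\frac{ds}{\theta+m(s)},\qquad H(p):=2\varepsilon\chi(W(p)),\qquad\phi_0(x):=\max_{p\in K}[p\cdot x-H(p)].$$

The function $\chi$ is convex and decreasing, so $H$ is convex and lower semicontinuous. The function $\phi_0$ is convex and $R$-Lipschitz, and

$$\sigma-2\varepsilon\chi(0)\le\phi_0\le\sigma.\tag{4.4}$$

Fix $x$, and let $p_0$ attain the maximum defining $\phi_0(x)$. Put $a:=\theta+\rho(p_0)$ and $A:=K\cap(p_0+a\mathbb B)$. By (4.3), we have $\theta+m(W)\le\theta+\rho\le2a$ on $A$. Hence $\tilde\chi(t):=\chi(t)+t/(2a)$ is convex and nonincreasing on $[0,\sup_AW]$. It follows that

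$$H(p)-\frac\varepsilon a|p|^2=2\varepsilon\tilde\chi(W(p))-\frac\varepsilon a\big(W(p)+|p|^2\big)$$

is convex on $A$.

The function $F(p):=H(p)-H(p_0)-x\cdot(p-p_0)$ attains its minimum over $K$, equal to zero, at $p_0$. The strong convexity just proved gives $F(p)\ge\varepsilon|p-p_0|^2/a$ on $A$. Convexity along segments from $p_0$ then gives $F(p)\ge\varepsilon|p-p_0|$ on $K\setminus A$. Therefore, for $|y|\le\varepsilon$,

$$\phi_0(x+y)-\phi_0(x)-p_0\cdot y=\max_{p\in K}[(p-p_0)\cdot y-F(p)]\le\frac{a|y|^2}{4\varepsilon}.$$

For a step $Y$, we conclude from (4.1) and the formula for $\rho$ that

$$\begin{aligned}\mathbb E\phi_0(x+Y)-\phi_0(x)&\le p_0\cdot\mathbb EY+(\rho(p_0)+\theta)|\mathbb EY|\\&\le\sigma(\mathbb EY)+\theta|\mathbb EY|\le(1+\theta/r)\,\sigma(\mathbb EY).\end{aligned}$$

Thus (4.2) holds for

$$\phi:=\frac{\phi_0}{1+\theta/r}+b,\qquad b:=\frac{\theta RD}r+2\varepsilon\chi(0).$$

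By (4.4), $\phi\ge\sigma$ on $D\mathbb B$ and $\phi(0)\le b$. It remains to choose $\theta$.

- For $q=2$, we have $\chi(0)=c_0^{-1}\log(1+c_0R^2/\theta)$, and we take $\theta=h$.
- For $2<q<\infty$, we have $\chi(0)\le\theta^{2/q-1}\int_0^\infty(1+c_0s^{q/2})^{-1}ds$, and we take $\theta=\omega_q(h)$.
- For $q=\infty$, we have $\chi(0)=R^2/\theta$, and we take $\theta=h^{1/2}$.

In each case $b\le c\,\omega_q(h)$. □

Inequality (4.2) is one-sided, whereas Lemma 4.1 involves two means. To control both, we insert a function between two envelopes, in the spirit of Ilmanen's lemma [6]. The insertion uses the argument behind Tarski's fixed point theorem for commuting monotone maps [12].

**Theorem 4.3** (approximation preserving the gradient constraint) *Let $K$ be $q$-convex, $2\le q\le\infty$. For every $u\in\mathcal L$ and $0<h\le1/2$, there is an $R$-Lipschitz function $v\colon\mathbb R^d\to\mathbb R$ such that*

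$$\max_\Omega|v-u|\le c\,\omega_q(h)$$

*and $\nabla I_Sv\in K$ for every $\kappa$-regular simplex $S\subset\mathbb R^d$ of diameter at most $h$. Here $c$ is the constant of Lemma* 4.2*. In particular, $E^k(u)\le c\,\omega_q(h_k)$ whenever $h_k\le1/2$.*

*Proof* For each step $Y$, define

$$(P_Yw)(x):=\mathbb Ew(x+Y)-\sigma(\mathbb EY),\qquad(Q_Yw)(x):=\mathbb Ew(x-Y)+\sigma(\mathbb EY).$$

These operators preserve order and the class of $R$-Lipschitz functions, and they all commute with one another. Call an $R$-Lipschitz function $w$ *upper* if $P_Yw\le w$ for all steps, and *lower* if $Q_Yw\ge w$ for all steps. A finite-valued infimum of upper functions is upper, and a finite-valued supremum of lower functions is lower. By (4.2), the envelopes

$$v^+(x):=\min_{y\in\Omega}[u(y)+\phi(x-y)],\qquad v^-(x):=\max_{y\in\Omega}[u(y)-\phi(y-x)]$$

are upper and lower, respectively. For $y,y'\in\Omega$ and $x\in\mathbb R^d$,

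$$u(y')-u(y)\le\sigma(y'-y)\le2\phi\Big(\frac{y'-y}2\Big)\le\phi(y'-x)+\phi(x-y).$$

Hence $v^-\le v^+$ everywhere.

Let $v$ be the supremum of all lower functions not exceeding $v^+$. Then $v$ is lower, and on $\Omega$ we have

$$u-\phi(0)\le v^-\le v\le v^+\le u+\phi(0).$$

For any steps $Y,Y'$,

$$Q_{Y'}P_Yv=P_YQ_{Y'}v\ge P_Yv\quad\text{and}\quad P_Yv\le P_Yv^+\le v^+.$$

So $P_Yv$ is one of the functions in the supremum, which gives $P_Yv\le v$. Thus $v$ is also upper.

Now take $S$ as in the statement and $\nu\ne0$, with $Z,Z',\tau$ from Lemma 4.1. Put

$$x:=(\mathbb EZ+\mathbb EZ')/2\in S,\qquad Y:=Z-x,\qquad Y':=x-Z'.$$

Both $Y$ and $Y'$ are bounded by $\operatorname{diam}S$. Their common mean $\tau\nu/2$ has length at least $(\operatorname{diam}S)/(2\kappa)$, so both are steps. Consequently,

$$\tau\nabla I_Sv\cdot\nu=[\mathbb Ev(x+Y)-v(x)]+[v(x)-\mathbb Ev(x-Y')]\le\tau\sigma(\nu).$$

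Since $\nu$ is arbitrary, $\nabla I_Sv\in K$. □

**Theorem 4.4** (epi-convergence with perturbed state and boundary constraints) *Let $K$ be $q$-convex, $2\le q\le\infty$. If $\eta_k\to0$ and $\eta_k/\omega_q(h_k)\to\infty$, then the scheme is consistent.*

*Proof* Given $u\in\mathcal L$, take $v^k$ from Theorem 4.3 with $h=h_k$. Put $\delta_k:=\eta_k/(2R)$, so that $h_k$ and $\omega_q(h_k)$ are $o(\delta_k)$. Let $w^k:=v^k*\zeta_k$, where $\zeta_k$ is a standard mollifier of radius $\delta_k$, and set $u^k:=I^kw^k$. For $S\in\mathcal T^k$,

$$\nabla I_Sw^k=\int\zeta_k(y)\,\nabla I_{S-y}v^k\,dy\in K.$$

Hence $u^k\in X^k\cap\mathcal L$. For large $k$ we also have

$$\max_\Omega|u^k-u|\le Rh_k+R\delta_k+c\,\omega_q(h_k)\le\eta_k.\tag{4.5}$$

Let $x$ be an interior point at which $u$ is differentiable, with affine tangent $\ell$. On $x+2\delta_k\mathbb B$ we have $|v^k-\ell|=o(\delta_k)$ uniformly. Since $\|\nabla\zeta_k\|_{L^1}=O(1/\delta_k)$, it follows that $|\nabla w^k-\nabla\ell|=o(1)$ uniformly on $x+\delta_k\mathbb B$. For large $k$, this ball includes the simplex $S\ni x$. Thus $w^k-\ell$ has oscillation $o(\operatorname{diam}S)$ on $S$. By (1.2), $\nabla u^k\to\nabla u$ a.e., and Proposition 2.1(ii) completes the proof. □

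## 5 Sharpness of the perturbation rates

The only edge directions common to all Kuhn simplices are $e_1,\dots,e_d$ and their sum. By Theorem 3.3, the standard meshes are therefore consistent with zero tolerances exactly when

$$K=\{p\mid\alpha_i\le p_i\le\beta_i\ (i=1,\dots,d),\ \ \alpha_0\le p_1+\dots+p_d\le\beta_0\}.\tag{5.1}$$

For all other bodies we obtain lower bounds by following random walks on the mesh, as in the Markov chain interpretation of difference schemes [8].

**Theorem 5.1** (lower bounds for the tolerances) *Consider the standard meshes of $\Omega=[-1,1]^d$ in one of the following cases:*

(a) *$q=2$, and $K$ is not a polytope.*

(b) *$2<q<\infty$, and $K$ is the unit $\ell^q$ ball in an orthonormal basis whose first vector is parallel to no edge of the mesh.*

(c) *$q=\infty$, and $K$ is a polytope not of the form* (5.1).

*Then there are $u\in\mathcal L$ and $c_1>0$ such that $E^k(u)\ge c_1\omega_q(h_k)$ for all large $k$. Hence consistency requires $\eta_k\ge c_1\omega_q(h_k)$ for all large $k$.*

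*Proof* Here $h_k=\sqrt d/k$. In each case $u$ will be positively homogeneous. Let $w$ attain $E^k(u)$, and put $\hat w(z):=kw(z/k)$. Then $|\hat w-u|\le kE^k(u)$ at the lattice points of $[-k,k]^d$.

Let $S$ be a Kuhn simplex with a vertex at the origin. For each lattice point $z$ with $\|z\|_\infty\le k-1$, the function $\hat w$ is affine on $z+S$, with gradient in $K$. Thus any random vertices $Z,Z'$ of $S$ satisfy

$$\mathbb E\hat w(z+Z)-\mathbb E\hat w(z+Z')\le\sigma(\mathbb EZ-\mathbb EZ').\tag{5.2}$$

*Case* (a). Take $u:=\sigma$. The finitely many cones generated by the Kuhn simplices at the origin cover $\mathbb R^d$. If $\sigma$ were linear on each of them, $K$ would be a polytope. So we can choose $S$, and points $\alpha,\beta$ on its facet opposite the origin, such that the convex function

$$\psi(t):=\sigma(t\alpha+(1-t)\beta),\qquad0\le t\le1,$$

is not affine. With $\bar\psi:=\int_0^1\psi\,dt$, we then have $\gamma:=\bar\psi-\psi(1/2)>0$.

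We steer the walk by Pólya's urn. If $N_i$ of the first $i$ trials were successes, let the next trial succeed with probability $M_i:=(N_i+1)/(i+2)$. By induction, $N_i$ is uniformly distributed on $\{0,\dots,i\}$. Start from $X_0=0$. After each trial, add a random vertex of the chosen facet, sampled afresh with mean $\alpha$ after a success and with mean $\beta$ after a failure. Applying (5.2) conditionally on the past, with $Z'=0$, gives

$$\mathbb E\hat w(X_k)-\hat w(0)\le\sum_{i=0}^{k-1}\mathbb E\psi(M_i).$$

Let $U$ be uniform on $[0,1]$, and put $t_i:=1/(i+2)$. Adding to $M_i$ an independent variable uniform on $[-t_i/2,t_i/2]$ produces the distribution of $(1-t_i)U+t_i/2$. By convexity,

$$\mathbb E\psi(M_i)\le\mathbb E\psi\big((1-t_i)U+t_i/2\big)\le\bar\psi-\gamma t_i.$$

On the other hand, conditioning on all the trials gives $\mathbb E\sigma(X_k)\ge k\,\mathbb E\psi(N_k/k)$. The uniform distribution of $N_k$ is the mixture of the binomial distributions with parameters $k$ and $U$. Jensen's inequality therefore yields $\mathbb E\psi(N_k/k)\ge\bar\psi$. Altogether,

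$$\mathbb E\sigma(X_k)-\big[\mathbb E\hat w(X_k)-\hat w(0)\big]\ge\gamma\sum_{i=0}^{k-1}\frac1{i+2}\ge\gamma\log(1+k/2).\tag{5.3}$$

The left-hand side is at most $2kE^k(u)$, which proves the bound in case (a).

For the other two cases, let $X_k$ and $X_k'$ be sums of $k$ independent copies of $Z$ and $Z'$, respectively. Replacing the summands one at a time and using (5.2), we get

$$2kE^k(u)\ge\mathbb Eu(X_k)-\mathbb Eu(X_k')-k\sigma(\mathbb EZ-\mathbb EZ').\tag{5.4}$$

*Case* (b). Take $u:=\sigma$, which is the $\ell^{q'}$ norm in the given basis, where $q'=q/(q-1)$. Let $\nu$ be the first basis vector, and write $x^\perp$ for the component of $x$ orthogonal to $\nu$. Convexity of $t\mapsto t^{q'}$ gives

$$\sigma(x^\perp)^{q'}=\sigma(x)^{q'}-|\nu\cdot x|^{q'}\le q'\sigma(x)^{q'-1}\big(\sigma(x)-\nu\cdot x\big).$$

Hence $\sigma(x)\ge\nu\cdot x+c_2k^{1-q'}|x^\perp|^{q'}$ on $[-k,k]^d$, with $c_2>0$ independent of $k$.

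Choose $S$ whose cone at the origin contains $\nu$. Let $Z$ be a random vertex of the opposite facet such that $\mathbb EZ$ is a positive multiple of $\nu$, and let $Z':=0$. The vector $Z^\perp$ has mean zero. It is nonzero because $\nu$ is parallel to no edge. By the central limit theorem, $\mathbb E|X_k^\perp|^{q'}\ge c_3k^{q'/2}$ for some $c_3>0$ and all large $k$. Now (5.4) gives $2E^k(u)\ge c_2c_3k^{-q'/2}$, as required.

*Case* (c). Some outer facet normal $\nu$ of $K$ is parallel to no edge of some Kuhn simplex $S$. The random vertices $Z,Z'$ given by Lemma 4.1 are then not both constant. Their ranges are disjoint, and an affine function can be prescribed arbitrarily at the vertices. So there is an affine function that vanishes on the range of one of them and has mean zero and positive variance on the other.

Translate $S$ so that a point of the former range becomes the origin. The affine function then has the form $\xi\cdot x$, and $\xi\cdot\nu=0$ because both means vanish. Take $p$ in the relative interior of the facet of $K$ with outer normal $\nu$, and scale $\xi$ so that $p\pm\xi\in K$. Put

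$$u(x):=p\cdot x\pm|\xi\cdot x|,$$

with the plus sign if $\xi\cdot Z$ has positive variance and the minus sign otherwise. Then $u\in\mathcal L$. Since $p\cdot\nu=\sigma(\nu)$, the right-hand side of (5.4) equals $\mathbb E|\xi\cdot X_k|$ in the first case and $\mathbb E|\xi\cdot X_k'|$ in the second. By the central limit theorem, it is at least a positive multiple of $\sqrt k$ for large $k$.

The final assertion follows from Proposition 2.1(i). □

A 2-convex body is never a polytope, so on these meshes $h\log(1/h)$ is the exact order for *every* 2-convex body. The obstruction does not require coinciding obstacles, as the next example shows.

**Example 5.2** (a pure Dirichlet problem) Let $K=\mathbb B$, $\Omega=[0,1]^d$, $C(x)=\mathbb R$, and $\Gamma(x)=\{|x|\}$. Then $u(x)=|x|$ is feasible in (1.1). In case (a) above, take the Kuhn simplex with vertices $0,e_1,e_1+e_2,\dots$, and take $\alpha=e_1$, $\beta=e_1+e_2$. The simplices used by the walk lie in $[0,k]^d$, and the walk ends on the face $x_1=k$.

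The derivation of (5.3) applies to every $w\in X^k\cap\mathcal L$ on the standard mesh. Each such function therefore misses the Dirichlet data by at least

$$\frac\gamma{2k}\log(1+k/2)$$

at some boundary vertex. With any smaller tolerance, the discrete problem has no feasible point.

Our estimates also determine the worst-case error of linear elements for the Monge–Kantorovich problem. For probability measures $\mu,\mu'$ on $\Omega$ and $K=\mathbb B$, put

$$W_1(\mu,\mu'):=\max_{u\in\mathcal L}\int u\,d(\mu-\mu'),\qquad W_1^k(\mu,\mu'):=\max_{w\in X^k\cap\mathcal L}\int w\,d(\mu-\mu').$$

**Corollary 5.3** (error in the Kantorovich distance) *There is a constant $c'$, depending only on $\kappa$ and $\Omega$, such that*

$$0\le W_1(\mu,\mu')-W_1^k(\mu,\mu')\le c'h_k\log(1/h_k)$$

*for all $\mu,\mu'$ whenever $h_k\le1/2$. On the standard meshes of $[0,1]^d$, the supremum of this error over $\mu,\mu'$ has exactly the order $h_k\log(1/h_k)$.*

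*Proof* Apply Theorem 4.3 to a maximizer $u$. The function $I^kv\in X^k\cap\mathcal L$ is uniformly within $c\,\omega_2(h_k)+h_k$ of $u$, which gives the upper bound. For sharpness, let $\mu$ be the distribution of $X_k/k$ in Example 5.2, and let $\mu'$ be the unit mass at the origin. Dividing (5.3) by $k$ gives the lower bound. □

**Remark 5.4** (constraints at barycenters) In [11, Remark 3.4], the state constraint is sampled at barycenters rather than at vertices. Theorem 4.4 holds for that scheme too, since (4.5) is a uniform estimate and the proof of (1.4) is unchanged. The lower bounds of Theorem 5.1 also remain valid, with smaller constants. Indeed, the maximal errors at vertices and at barycenters differ by at most $2Rh_k=o(\omega_q(h_k))$.

In particular, take $K=\mathbb B$ and $C(x)=\{|x|\}$ on $[-1,1]^d$. The unperturbed barycentric problems are infeasible on all sufficiently fine standard meshes, although the continuous problem is feasible. Thus the extension of [11, Theorem 3.3] to higher dimensions requires either perturbations or further assumptions.

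**Remark 5.5** (remaining questions) Theorem 5.1 concerns the standard meshes. For the Euclidean ball on arbitrary quasi-uniform meshes, Theorem 3.3 excludes tolerances $o(h_k)$, but we do not know whether specially designed meshes can remove the logarithm. When $\eta_k$ is a sufficiently large fixed multiple of $\omega_q(h_k)$, Theorem 4.3 gives feasible discrete functions converging uniformly to any feasible $u$. Our proof that their gradients can also be made to converge strongly uses the stronger condition $\eta_k/\omega_q(h_k)\to\infty$.
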